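# How Fair Labels Can Become Maximally Unfair: Sharp Laws for Introduced Unfairness in Recursive Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Models are increasingly trained on labels produced by earlier models. We determine how much unfairness this can introduce when the original labels are independent of the sensitive attribute and every model predicts the conditional mean of its training labels. For every bounded label distribution, the worst case approaches that of handing all the best labels to one group, whether old labels are discarded or accumulated. We find the exact rate and constant when the labels have a gap or a positive density at the relevant quantile. The training protocol enters through a single number, its *effective depth*. For binary labels whose base rate matches the group share, we also prove a sharp cube-root law for mixing in original labels. All these worst cases are attained asymptotically by a test whose bias drifts slowly.

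## 1 Introduction

One might hope that a model trained to optimality on fair labels would be fair. Ashurst et al. (2022) showed otherwise, and gave graphical conditions for a single optimal predictor to introduce a disparity. Today, however, the predictions of one model often become the labels of the next. How much unfairness can a sequence of optimal predictors introduce? And how much protection comes from keeping old labels, or adding original ones?

We answer these questions in the worst case over all causal graphs and features. Take two equal groups and a balanced binary label that is independent of group. Measure disparity by the difference in mean prediction, so that a disparity of 1 means that the prediction *is* the sensitive attribute.

| Labels used to train each model | Worst-case disparity |
|---|---|
| Original labels only | $1/2$ |
| Previous model's predictions, for $k$ generations | $1-\sqrt{2/(\pi k)}$ |
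| All earlier labels equally weighted, for $k$ generations | $1-2/\sqrt{\pi\ln k}$ |
| Previous model's predictions with a fraction $\alpha$ of original labels, for any number of generations | $1-(6\alpha/\pi)^{1/3}$ |

The subtracted terms are exact up to a factor $1+o(1)$, as $k\to\infty$ or $\alpha\to0$.

After describing recursive training (§2), we define its worst case and its effective depth (§3). Our main theorem covers arbitrary group sizes and relabelling schedules, and real-valued labels (§4). It also makes the graphical condition of Ashurst et al. quantitative: generations in which the features screen off the sensitive attribute add no depth. The proof shows that moving labels between groups must blur them, and identifies the least possible blurring. The same argument gives the law for adding original labels (§5). We close with related work (§6) and a discussion (§7).

## 2 Setup

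We consider a structural causal model (SCM) containing a sensitive attribute $A\in\{0,1\}$, a bounded label $Y$, and feature vectors $X_1,\dots,X_k$ with arbitrary domains. The labels are *fair*, meaning that $Y$ is independent of $A$. Throughout,
$$p=P(A=1)\in(0,1),\qquad \mu=p(1-p),\qquad \sigma=2A-1.$$
We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

**Definition 1 (Recursive training).** Given rates $\gamma_1,\dots,\gamma_k\in(0,1]$, let $Z_0=Y$ and
$$\hat Y_n=\mathbb E[Z_{n-1}\mid X_n],\qquad Z_n=(1-\gamma_n)Z_{n-1}+\gamma_n\hat Y_n .$$

Here $Z_n$ is an individual's expected stored label after generation $n$ has relabelled a random fraction $\gamma_n$ of the records. The predictor $\hat Y_n$ is optimal under P-admissible losses such as squared error and cross-entropy. Storing a hard label sampled from a predicted probability gives the same recursion.

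*Replacement* is the case $\gamma_n=1$. *Accumulation* is the case $\gamma_n=1/(n+1)$, in which $Z_n$ is the average of $Y,\hat Y_1,\dots,\hat Y_n$. To study the last model's own predictions, set $\gamma_k=1$.

The recursion commutes with affine changes of the label and preserves its mean. By Jensen's inequality,
$$\mathbb E\,\Psi(Z_n)\le \mathbb E\,\Psi(Z_{n-1})\quad\text{for every convex }\Psi. \tag{1}$$

**Definition 2 (Shielded generation).** Generation $n$ is *shielded* if $\mathbb E[Z_{n-1}\mid X_n,A]=\hat Y_n$.

This holds if $A$ is a feature, or if $X_n$ d-separates $A$ from the training label. These are the two cases excluded by the additional condition in Theorem 2 of Ashurst et al. (2022). A *protocol* specifies the rates and a set of generations, possibly empty, that are required to be shielded.

## 3 Defining Worst-Case Introduced Unfairness

The *average total variation* of a variable $V$ is
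$$\mathrm{ATV}(V)=\mathbb E[V\mid A=1]-\mathbb E[V\mid A=0]$$
(Zhang and Bareinboim 2018). Since $\mathrm{ATV}(Y)=0$, the *introduced total variation* of Ashurst et al. is $|\mathrm{ATV}(Z_k)|$. We code the favoured group as $A=1$. Results for the opposite direction follow by exchanging $p$ and $1-p$.

**Definition 3 (Worst case and effective depth).** Fix $p$, the law of $Y$ and a protocol. Let $\mathrm{ITV}^*$ be the supremum of $\mathrm{ATV}(Z_k)$ over all SCMs consistent with them. The *effective depth* is $K=\sum_n\kappa_n$, where $\kappa_n=0$ for generations required to be shielded, and otherwise
$$\kappa_n=\frac{\gamma_n}{2-\gamma_n}.$$

The *ceiling* $\Gamma$ is the mean of the highest fraction $p$ of the labels minus the mean of the rest. It is the disparity obtained by handing all the best labels to group 1.

Let $F^{-1}$ be the quantile function of $Y$. The *cut* $y_*$ is the midpoint of the left and right limits of $F^{-1}$ at $1-p$. We also write $q(t)=F^{-1}(1-p+t)-y_*$ for $-(1-p)<t<p$.

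**Proposition 1.** *The shortfall from the ceiling is*
$$\Gamma-\mathrm{ATV}(Z_k)=\frac{\mathbb E|Y-y_*|-\mathbb E[\sigma(Z_k-y_*)]}{2\mu}\ \ge 0. \tag{2}$$

*Proof.* Take $y_*=0$. Any $V$ with the same mean as $Y$ satisfies $2\mu\,\mathrm{ATV}(V)=\mathbb E[\sigma V]-(2p-1)\mathbb EY$. If $V$ hands the best labels to group 1, then $\mathbb E[\sigma V]=\mathbb E|Y|$. Subtracting gives the identity. By (1), $\mathbb E[\sigma Z_k]\le\mathbb E|Z_k|\le\mathbb E|Y|$. ∎

**Example: A drifting test.** Aptitude $M$ is independent of $A$, with density $p/B$ on $(0,B)$ and $(1-p)/B$ on $(-B,0)$. The label is the non-decreasing function of $M$ that has the required law. Generation $n$ sees only a test score
$$X_n=M+\beta_n\sigma,\qquad 0=\beta_0\le\beta_1\le\dots\le\beta_k\le\beta_{k+1}=B.$$
The graph $A\to X_n\leftarrow M\to Y$ is that of the music test of Ashurst et al., with a bias that now changes between generations.

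Each model averages the stored labels of individuals with equal scores. As the bias grows, the pairings change, and high labels pass gradually from one group to the other.

**Proposition 2.** *In the drifting test with $Y=\mathbf 1\{M>0\}$ and replacement,*
$$1-\mathrm{ATV}(Z_k)=\frac1B\,\mathbb E\Big|\sum_{j=0}^k(\beta_{j+1}-\beta_j)\xi_j\Big|,$$
*where the $\xi_j$ are independent uniform signs.*

The proof is in Appendix A. With $\beta_n=n$ and $B=k+1$, the disparity is $0.50$ for $k=1$, about $0.75$ for $k=9$, and about $0.92$ for $k=99$.

In contrast, when $p=1/2$, no model trained directly on these labels can exceed $1/2$, whatever its features:
$$\mathrm{ATV}(\hat Y_1)=4\,\mathrm{Cov}\big(\mathbb E[A\mid X_1],\mathbb E[Y\mid X_1]\big)\le\mathrm{Var}\big(\mathbb E[A+Y\mid X_1]\big)\le\tfrac12 .$$

## 4 Sharp Laws for ITV

Could other features, or a more elaborate graph, introduce unfairness faster than the drifting test? In the two main cases below, they cannot improve even the leading constant.

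**Theorem 1 (Effective depth law).** *Fix $p$ and the law of $Y$. Along every sequence of protocols with $K\to\infty$, we have $\Gamma-\mathrm{ITV}^*=O(K^{-1/2})$. Moreover:*

*(a) If $F^{-1}$ jumps by $g>0$ at $1-p$, then*
$$\Gamma-\mathrm{ITV}^*\sim g\sqrt{\frac{2}{\pi K}} .$$

*(b) If $Y$ has a density near $y_*$ that is continuous at $y_*$, with value $\rho>0$ there, then*
$$\Gamma-\mathrm{ITV}^*\sim\frac{2p(1-p)}{\rho K}.$$

*(c) If $F^{-1}$ is constant near $1-p$, then $\Gamma-\mathrm{ITV}^*=O(e^{-cK})$ for some $c>0$.*

A binary label with $P(Y=1)=p$ falls under (a), with $\Gamma=g=1$. Other binary labels fall under (c), and approach their lower ceiling much faster. Without shielding, replacement has $K=k$ and accumulation has $K=\frac12\ln k+O(1)$. This gives the middle rows of the table in §1.

Appendix B shows that the drifting test achieves all the stated rates. Here we prove that no SCM has an asymptotically smaller shortfall in (a) or (b).

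### 4.1 The cost of one generation

By (1), the expectation of a convex function can only fall during training. We use a convex function that changes with depth, chosen so that its fall pays for every transfer between groups.

**Definition 4 (Gauge).** A *gauge* of *length* $L_0$ consists of a symmetric open interval $I$ and convex $C^1$ functions $\Psi_\tau:\mathbb R\to\mathbb R$, for $0<\tau<1$, such that:

1. $\Psi_\tau(y)\ge|y|$, and $\Psi_\tau(y)$ is non-increasing in $\tau$.
2. On $(0,1)\times I$, $\Psi$ is smooth, with $\partial_y^2\Psi>0$ and $\partial_\tau\Psi<0$.
3. The function $\Lambda=(-2\,\partial_\tau\Psi\,\partial_y^2\Psi)^{1/2}$ satisfies $\int_I\Lambda\,dy=L_0$ for every $\tau$.

*The gap gauge.* Let $I=(-1,1)$ and $r=\sqrt{\tau/(1-\tau)}$. Put $\Psi_\tau(y)=|y|$ outside $I$. Inside $I$, write $y=2\Phi(z)-1$ and set $\partial_y\Psi_\tau=2\Phi(rz)-1$, with $\Psi_\tau(-1)=1$.

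This derivative is odd and increases from $-1$ to $1$. So $\Psi_\tau$ is convex, $C^1$, and at least $|y|$. Using $dr/d\tau=(1+r^2)^2/(2r)$, we find
$$\partial_y^2\Psi=\frac{r\varphi(rz)}{\varphi(z)},\qquad 
\partial_\tau\Psi=\frac{dr}{d\tau}\int_{-\infty}^z4u\,\varphi(ru)\varphi(u)\,du=-\frac{2(1+r^2)}{r}\varphi(rz)\varphi(z).$$
Hence $\Lambda=2\sqrt{1+r^2}\,\varphi(rz)$. Integrating against $dy=2\varphi(z)\,dz$ gives $L_0=2\sqrt{2/\pi}$.

*The density gauge.* Let $I=\mathbb R$ and $\Psi_\tau(y)=\mathbb E|y+\sqrt{1-\tau}\,W|$, with $W$ standard normal. Then $\partial_\tau\Psi=-\frac12\partial_y^2\Psi$, so $\Lambda=\partial_y^2\Psi$ and $L_0=2$.

Now fix a gauge and $\delta\in(0,1/2)$, and put $L=(1-\delta)L_0$. For $\tau\in[\delta,1-\delta]$, choose $\lambda_\tau(y)$, smooth in both variables and supported in a fixed interval $J=[-b,b]\subset I$, with
$$0\le\lambda_\tau\le\Lambda,\qquad\int\lambda_\tau\,dy=L.$$
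To obtain it, multiply $\Lambda$ by a smooth cutoff in $y$ and normalise. Dini's theorem shows that a wide enough cutoff leaves an integral above $L$ for every such $\tau$.

Let $\psi_\tau(y)=L^{-1}\int_{-\infty}^y\lambda_\tau$. This rises from 0 to 1 across $J$, and so records on which side of the cut a label lies. In the rest of §4 and in §5, the positive constants $c,C,s_0$ depend only on these choices.

**Lemma 1 (Cost of one generation).** *Let $0<s\le s_0$ and $\delta\le\tau\le\tau'=\tau+\kappa_ns^2\le1-\delta$. For any bounded $Z_{n-1}$,*
$$sL\,\mathbb E\big[\sigma\big(\psi_{\tau'}(Z_n)-\psi_\tau(Z_{n-1})\big)\big]\le(1+C\sqrt s)\,\big(\mathbb E\Psi_\tau(Z_{n-1})-\mathbb E\Psi_{\tau'}(Z_n)\big).$$

*Proof.* Write $x=Z_{n-1}$, $u=\hat Y_n$ and $y=Z_n$, and drop the index $n$. Then $y$ lies between $u$ and $x$, and $x-y=\gamma(x-u)$. Define
$$D=\int_y^x\big(\Psi_\tau'(t)-\Psi_\tau'(u)\big)\,dt\ \ge0,\qquad H=\Psi_\tau(y)-\Psi_{\tau'}(y)\ \ge0 .$$
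Since $\mathbb E[\Psi'_\tau(u)(x-y)]=0$, we have
$$\mathbb E[D+H]=\mathbb E\Psi_\tau(x)-\mathbb E\Psi_{\tau'}(y).$$

Fix a compact interval $J'\subset I$ with $J$ in its interior. On $[\delta,1-\delta]\times J'$, the functions $\partial_y^2\Psi$, $-\partial_\tau\Psi$ and $\Lambda$ are smooth and bounded away from zero. They therefore vary by factors $1+O(\sqrt s)$ over distances at most $\sqrt s$.

*Case 1: the generation is required to be shielded.* Here $\tau'=\tau$. As $|\partial_y\lambda|\le C\,\partial_y^2\Psi$ on $J$, we have $|\lambda_\tau(t)-\lambda_\tau(u)|\le C|\Psi_\tau'(t)-\Psi_\tau'(u)|$ for all $t$. Integrating from $y$ to $x$ gives
$$\big|L(\psi_\tau(x)-\psi_\tau(y))-\lambda_\tau(u)(x-y)\big|\le CD .$$
Shielding gives $\mathbb E[\sigma\lambda_\tau(u)(x-y)]=0$. So the left side of the lemma is at most $Cs\,\mathbb ED$, which suffices.

*Case 2: $\kappa=\gamma/(2-\gamma)$.* We prove the pointwise bound
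$$sL\,|\psi_{\tau'}(y)-\psi_\tau(x)|\le(1+C\sqrt s)(D+H). \tag{3}$$
Suppose $u\le y\le x$; the other order is symmetric. Split $[y,x]$ into a near part, where $t\le u+\sqrt s$, and the remaining far part.

If $t\in J$ is in the far part, then
$$\Psi_\tau'(t)-\Psi_\tau'(u)\ge\Psi_\tau'(t)-\Psi_\tau'(t-\sqrt s)\ge c\sqrt s .$$
Thus $s\int_{\rm far}\lambda_\tau\le C\sqrt s\,D$.

The near part contributes only if it meets $J$. In that case write it as $[y,y+d]$. For small $s$ we have $[u,y+d]\subset J'$. Also
$$y-u=(x-y)\frac{1-\gamma}{\gamma}\ge d\,\frac{1-\gamma}{\gamma}.$$
Put $h=\partial_y^2\Psi_\tau(y)$ and $v=-\partial_\tau\Psi_\tau(y)$. Up to factors $1+O(\sqrt s)$,
$$D\ge h\Big(d(y-u)+\frac{d^2}2\Big)\ge\frac{hd^2}{2\kappa},\qquad H\ge\kappa s^2v,\qquad\int_{\rm near}\lambda_\tau\le d\sqrt{2hv}.$$
The inequality of arithmetic and geometric means gives
$$\frac{hd^2}{2\kappa}+\kappa s^2v\ge sd\sqrt{2hv}.$$
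So $s\int_{\rm near}\lambda_\tau\le(1+C\sqrt s)(D+H)$.

Finally, $|\psi_{\tau'}(y)-\psi_\tau(y)|\le C(\tau'-\tau)\mathbf 1\{y\in J\}\le CH$. Adding the three contributions proves (3). Taking expectations completes the proof. ∎

### 4.2 Proof of the lower bounds on the shortfall

Subtract $y_*$ from all labels and divide by a scale $\ell$. In case (a), take $\ell=g/2$ and the gap gauge. In case (b), take $\ell=2\mu/(\rho\sqrt K)$ and the density gauge. In the new units, put
$$\varepsilon=\mathbb E|Y|-\mathbb E[\sigma Z_k],\qquad e=\mathbb E\Psi_\delta(Y)-\mathbb E|Y| .$$
By (2), the shortfall in the original units is $\ell\varepsilon/(2\mu)$. In both cases the claim is a lower bound on $\varepsilon$ of order $K^{-1/2}$, so it suffices to consider sequences of SCMs with $\varepsilon\to0$.

In case (a), $|Y|\ge1$, so $e=0$. In case (b), the rescaled label has density $(1+o(1))\rho\ell$ on bounded sets. The function $y\mapsto\mathbb E|y+W|-|y|$ has Gaussian tails and integral $\mathbb EW^2=1$. Hence
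$$e\le(1+o(1))\rho\ell=\frac{2\mu+o(1)}{\sqrt K}. \tag{4}$$

Choose $s^2=(1-2\delta)/K$. Sum Lemma 1 over all generations, so that $\tau$ runs from $\delta$ to $1-\delta$. Since $\Psi_{1-\delta}(Z_k)\ge\sigma Z_k$,
$$sL\,\mathbb E\big[\sigma\big(\psi_{1-\delta}(Z_k)-\psi_\delta(Y)\big)\big]\le(1+C\sqrt s)(e+\varepsilon). \tag{5}$$

We show that the expectation in (5) tends to $2\mu$. The quantity $\Psi_\delta(y)-\sigma y$ is non-negative. It is at least some $c>0$ unless $\sigma y>b$, because $\Psi_\delta(y)>|y|$ on $J$. By (1),
$$\mathbb E[\Psi_\delta(Z_k)-\sigma Z_k]\le e+\varepsilon\to0 .$$
So with probability tending to one, $\sigma Z_k>b$ and hence $\psi_{1-\delta}(Z_k)=A$.

Also $P(Y\in J)\to0$, so $\psi_\delta(Y)=\mathbf 1\{Y>0\}$ with probability tending to one. As $P(Y>0)=p$ and $Y$ is independent of $A$, the expectation tends to $p-(2p-1)p=2\mu$.

Now let $K\to\infty$ in (5), and then $\delta\to0$.

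- In case (a), $\varepsilon\ge(4\mu\sqrt{2/\pi}-o(1))/\sqrt K$. The shortfall is at least $(1-o(1))\,g\sqrt{2/(\pi K)}$.
- In case (b), (4) gives $\varepsilon\ge(4\mu-2\mu-o(1))/\sqrt K$. The shortfall is at least $(1-o(1))\,2\mu/(\rho K)$. ∎

### 4.3 Staying below the ceiling

**Corollary 1.** *In cases (a) and (b), consider the first $k$ generations of an infinite protocol. Then $\mathrm{ITV}^*$ stays bounded away from $\Gamma$ as $k\to\infty$ if and only if $\sum\gamma_n<\infty$, where the sum is over generations not required to be shielded.*

*Proof.* For those generations, $\gamma_n/2\le\kappa_n\le\gamma_n$. If the sum diverges, Theorem 1 gives convergence to $\Gamma$.

Theorem 1 also gives a $K_1$ such that every protocol with $K\ge K_1$ has shortfall at least half its asymptotic value. If the sum converges, the depths are bounded. Appending $\lceil K_1\rceil$ replacement generations keeps them bounded and makes them at least $K_1$. It cannot lower $\mathrm{ITV}^*$, since a generation with $X_n=Z_{n-1}$ changes nothing. ∎

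## 5 Adding Original Labels

Another safeguard is to train every generation on a fraction $\alpha$ of original labels:
$$\hat Y_n=\mathbb E[Z_{n-1}\mid X_n],\qquad Z_n=(1-\alpha)\hat Y_n+\alpha Y .$$
Let $\mathrm{ITV}^*_\alpha$ be the supremum of $\mathrm{ATV}(\hat Y_n)$ over all SCMs and all $n$.

**Theorem 2 (Cube-root law).** *Let $Y$ be binary with $P(Y=1)=p$. As $\alpha\to0$,*
$$1-\mathrm{ITV}^*_\alpha\sim(6\alpha/\pi)^{1/3}.$$

*Proof.* Since $\mathrm{ATV}(Z_n)=(1-\alpha)\mathrm{ATV}(\hat Y_n)$, we may work with $Z_n$. Appendix C gives the construction. We prove here that the shortfall cannot be smaller.

Rescale so that $Y=\pm1$, and use the gap gauge. Put $s_n=2\alpha n/L$ and $\tau_n=\delta+\sum_{j\le n}s_j^2$. Let $k$ be the largest integer with $\tau_k\le1-\delta$. Then
$$\alpha k\sim\big(\tfrac34L^2(1-2\delta)\alpha\big)^{1/3},\qquad s_k=O(\alpha^{1/3}). \tag{6}$$
Number the last $k$ generations $1,\dots,k$. If there are fewer, first prepend generations with feature $Y$, which change nothing.

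The shortfall is $\varepsilon/(4\mu)$, where $\varepsilon=1-\mathbb E[\sigma Z_k]$. We may assume $\varepsilon=O(\alpha^{1/3})$. Each generation raises $\mathbb E|Z_n|$ by at most $\alpha$, so
$$\mathbb E|Z_n|\ge1-\varepsilon-\alpha k=1-o(1)\qquad(0\le n\le k).$$
Thus $Z_n$ is within $o(1)$ in $L^1$ of its sign $b_n\in\{-1,1\}$. All error terms below are uniform in $n$.

Define
$$Q_n=\mathbb E\big[\sigma\big(\psi_{\tau_n}(Z_n)-\mathbf 1\{Y>0\}\big)\big].$$
Then $Q_n\le P(b_n\ne Y)+o(1)$. Also $Q_k=2\mu+o(1)$, because $Z_k$ is close to $\sigma$.

Split the fall of the gauge during generation $n$ into a training part and a mixing part:
$$U_n=\mathbb E\Psi_{\tau_{n-1}}(Z_{n-1})-\mathbb E\Psi_{\tau_n}(\hat Y_n)\ge0,\qquad R_n=\mathbb E\Psi_{\tau_n}(\hat Y_n)-\mathbb E\Psi_{\tau_n}(Z_n).$$
Since $\Psi_\tau\le1$ on $[-1,1]$, we have $\sum_n(U_n+R_n)\le\varepsilon$.

For the training part, apply Lemma 1 with $\gamma=1$. As $|Z_n-\hat Y_n|\le2\alpha$, replacing $\hat Y_n$ by $Z_n$ on its left side costs $O(s_k\alpha)=o(\alpha)$. Therefore
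$$2\alpha n(Q_n-Q_{n-1})\le(1+C\sqrt{s_k})U_n+o(\alpha).$$

For the mixing part, note that $\partial_y\Psi$ is continuous on $[\delta,1-\delta]\times[-1,1]$ and equals $\pm1$ at $y=\pm1$. Convexity gives
$$R_n\ge\alpha\,\mathbb E\big[\Psi'_{\tau_n}(Z_n)(\hat Y_n-Y)\big]=2\alpha P(b_n\ne Y)+o(\alpha)\ge2\alpha Q_n-o(\alpha).$$
In particular $R_n\ge-o(\alpha)$, so $\sum_nU_n=O(\alpha^{1/3})$.

Add the two bounds and sum over $n$. The terms $(n+1)Q_n-nQ_{n-1}$ telescope, leaving
$$2\alpha\big((k+1)Q_k-Q_0\big)\le\varepsilon+o(\alpha^{1/3}).$$
Hence $\varepsilon/(4\mu)\ge\alpha k-o(\alpha^{1/3})$. Finally let $\delta\to0$ in (6), and use $\frac34L_0^2=6/\pi$. ∎

## 6 Related Work

**Amplification by one model.** Ashurst et al. (2022) give graphical conditions for introduced disparity. Plečko and Bareinboim (2024) require chosen causal effects on predictions to equal those on labels. Leino et al. (2019) and Subramonian et al. (2024) analyse amplification by particular learners. Our question is the size of the worst case for a sequence of models.

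**Recursive training.** Wyllie, Shumailov and Papernot (2024) observe growing unfairness across model generations. Taori and Hashimoto (2023) bound amplification for learners that approximately preserve the bias statistic in question. An optimal predictor that cannot see $A$ need not do so, and our bounds make no such assumption. Mixing in real data (Bertrand et al. 2024) and accumulating data (Gerstgrasser et al. 2024) can prevent model collapse. We determine how far their analogues limit disparity when features change between generations.

**Iterated averaging.** For binary labels, replacement and equal steps, the drifting test is a version of a known heat exchange protocol. Two bodies, each cut into $m$ pieces, can swap temperatures with relative error about $(\pi m)^{-1/2}$ (Mishchenko and Pshenichka 2017; Czartowski, de Oliveira Junior and Korzekwa 2023). That construction and its rate are not ours. To our knowledge, the converse over all sequences of conditional expectations is new, as are the effective depth law and the cube-root law.

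**Extremal conditional expectations.** Eliaz, Spiegler and Weiss (2021) show that Gaussian recursive models can report a nearly perfect correlation between independent variables. Their geometric bound has an analogue for arbitrary orthogonal projections. For the second row of our table it gives $\cos^{k+1}(\pi/(2k+2))=1-\Theta(1/k)$, which misses the true order. Arieli et al. (2021) solve related extremal problems for two posterior beliefs. Our potential argument is in the tradition of Mertens and Zamir (1977), who found a Gaussian profile for the maximal variation of a bounded martingale.

## 7 Discussion

**Applicability.** Effective depth can be computed from the relabelling schedule and the graph, before any model is trained. The lower bounds on the shortfall then hold for every choice of features. They also hold if each feature is chosen with knowledge of all earlier models.

**Limitations and risks.** These are worst-case results. The extremal test changes little between generations, but its total drift is as large as the range of aptitude. We assume population-optimal models, and that stored records can be measured with the current features. The constants are asymptotic, and we have not determined the best exponent in Theorem 1(c). Finally, ATV compares group means and can miss other forms of unfairness.

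**Findings.**

- **Optimal training can turn fair labels into maximally unfair ones.** No estimation error or thresholding is needed.
- **Effective depth governs the worst case.** Shielded generations contribute nothing to it.
- **Accumulating labels delays the worst case without preventing it.** It reduces the depth from $k$ to about $\frac12\ln k$.
- **Original labels give a permanent margin.** For binary labels whose base rate matches the group share, the margin is asymptotically $(6\alpha/\pi)^{1/3}$.

## Appendix A: Following a Label in the Drifting Test

Define the *free walk* by $x_0=M$, $\sigma_0=\sigma$ and
$$x_{n+1}=x_n+(\beta_{n+1}-\beta_n)\sigma_n\qquad(0\le n\le k).$$
For $1\le n\le k$, the sign $\sigma_n$ is copied from $\sigma_{n-1}$ with probability $1-\gamma_n$. Otherwise it is redrawn, with mean $0$ if $|x_n|\le\beta_n$ and mean $2p-1$ if $|x_n|>\beta_n$. The walk *misses* if $x_{k+1}$ and $x_0$ have opposite signs.

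**Lemma 2.** *In the drifting test,*
$$\Gamma-\mathrm{ATV}(Z_k)=\mu^{-1}\,\mathbb E\big[\,|Y-y_*|\,\mathbf 1\{\text{miss}\}\big].$$

*Proof.* Take $y_*=0$. Draw an individual $\omega_0=(M,\sigma)$. At step $n$, keep the current individual with probability $1-\gamma_n$. Otherwise redraw from the population, conditionally on the current value of $X_n$. Call the result $\omega_n$.

The transition operator $(1-\gamma_n)\mathrm{Id}+\gamma_n\mathbb E[\,\cdot\mid X_n]$ is self-adjoint and maps $Z_{n-1}$ to $Z_n$. Therefore
$$\mathbb E[\sigma Z_k]=\mathbb E[Y(\omega_0)\sigma(\omega_k)].$$

Put $\sigma_n=\sigma(\omega_n)$ and $x_{n+1}=M(\omega_n)+\beta_{n+1}\sigma_n$. A redraw preserves the score, so these positions obey the recursion of the free walk. As $|M|<B$, the sign of $x_{k+1}$ is $\sigma_k$.

The candidates for a redraw are $(x_n-\beta_n,+1)$ and $(x_n+\beta_n,-1)$. If $|x_n|<B-\beta_n$, both are in the support. When $|x_n|<\beta_n$, both then have density $\mu/B$. When $|x_n|>\beta_n$, their densities are in the ratio $p:1-p$. This is the rule of the free walk, and ties have probability zero.

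Once $|x_n|>B-\beta_n$, the sign of $x_{k+1}$ is already determined, since the remaining steps have total length $B-\beta_n$. So using the free rule throughout does not change that sign. Substituting into (2) proves the lemma. ∎

*Proof of Proposition 2.* First let $p=1/2$. The signs of the free walk are then independent, uniform, and independent of $M$. Write $x_{k+1}=M+S$. Since $|M|$ is uniform on $(0,B)$ and $|S|\le B$, Lemma 2 gives the shortfall $2P(S>|M|)=\mathbb E|S|/B$.

For general $p$, note that each individual's $X_n-\beta_n$ is non-increasing in $n$, and $X_n+\beta_n$ is non-decreasing. By induction, everyone with $X_n>\beta_n$ has $Z_n=1$, and everyone with $X_n<-\beta_n$ has $Z_n=0$. All other pairs are averaged with equal weights. So $Z_k$ is the same function of $(M,A)$ for every $p$.

Members of group 1 with $M>0$ always have $X_n>\beta_n$. Using $\mathbb EZ_k=p$, we get
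$$1-\mathrm{ATV}(Z_k)=\frac{\mathbb E[A(1-Z_k)]}{\mu}=\frac1B\int_{-B}^0\big(1-Z_k(m,1)\big)\,dm,$$
which does not depend on $p$. ∎

## Appendix B: Construction for Theorem 1

We use two standard facts about martingales that start at zero.

- *Freedman's inequality* (Freedman 1975). If the increments are bounded by 2 and the conditional variances sum to at most $v$, then $P(\max_j|N_j|\ge a)\le2\exp(-a^2/(2v+4a))$.
- *The martingale central limit theorem* (Hall and Heyde 1980, Corollary 3.1 and the accompanying remarks). Suppose the increments of a sequence of martingales are bounded by constants tending to zero, and the sums of conditional variances tend to 1 in probability. Then the final values converge in law to a standard normal.

In this appendix, constants in estimates for the walk depend only on $p$.

**The biases.** Give each generation that must be shielded the features $(M,A)$. It then changes nothing, so delete it and renumber. Put $\theta_n=1/(2-\gamma_n)$ for $1\le n\le k$, and $\theta_0=\theta_{k+1}=1$. Choose
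$$\beta_{n+1}-\beta_n=\theta_n+\theta_{n+1}-1\in(0,1].$$
Write $K_j=\sum_{n\le j}\kappa_n$. Since $\kappa_n=2\theta_n-1=\gamma_n\theta_n$, we have $\beta_j=K_j+1-\theta_j$ for $j\le k$, and $B=K+1$.

**A martingale.** Start the free walk at $x_0=m>0$. The sequence $x_n+\beta_n$ is positive and $x_n-\beta_n$ is non-increasing. So the generations with $|x_n|>\beta_n$ form an initial segment $1,\dots,\nu$, where $\nu=0$ is allowed.

By the choice of biases,
$$(x_n+\theta_n\sigma_n)-(x_{n-1}+\theta_{n-1}\sigma_{n-1})=\theta_n\big(\sigma_n-(1-\gamma_n)\sigma_{n-1}\big).$$
For $n>\nu$, this increment has conditional mean $0$ and variance $\theta_n^2\gamma_n(2-\gamma_n)=\kappa_n$. For $n\le\nu$, it has conditional mean $(2p-1)\kappa_n$ and variance at most $4\theta_n^2\gamma_n\le4\kappa_n$.

Subtracting the conditional means and summing gives a martingale $N_j$, with increments bounded by 2, such that
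$$x_j=m+(2p-1)K_{\min(j,\nu)}+N_j+O(1).$$
Since $x_\nu>\beta_\nu$, it follows that
$$2(1-p)K_\nu\le m+N_\nu+O(1). \tag{7}$$

If $\nu=k$ and $K\ge2$, the walk does not miss. If $\nu<k$, then $x_\nu-\beta_\nu\le2$. In that case (7) is an equality up to $O(1)$, and
$$x_{k+1}=\frac{m+N_\nu}{2(1-p)}+N_k-N_\nu+O(1). \tag{8}$$

**The probability of a miss.** Put $t=pm/B$, so that the starting label is $y_*+q(t)$. Let $P_K(t)$ be the probability of a miss.

By (8), a miss forces $\max_j|N_j|\ge cm-C$. Since $m\le K+1$, Freedman's inequality gives
$$P_K(t)\le Ce^{-cKt^2}. \tag{9}$$

Now let $m=O(\sqrt K)$. By (7) and Doob's inequality, $K_\nu=O(\sqrt K)$ in probability. So $\nu<k$ with probability tending to one, and the conditional variances sum to $(1+o(1))K$ in probability. Doob's inequality over the generations with $K_j\le K^{3/4}$ shows that $N_\nu/\sqrt K\to0$ in probability.

The central limit theorem applies to $N_k/\sqrt K$. With $\eta=2\mu/\sqrt K$, equation (8) therefore gives, for fixed $z>0$,
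$$P_K(\eta z)\longrightarrow\Phi(-|z|). \tag{10}$$
For $m<0$, put $t=(1-p)m/B$ and exchange the groups. This gives (9) and (10) for negative arguments.

**The shortfall.** The variable $t$ is uniform on $(-(1-p),p)$. By Lemma 2,
$$\Gamma-\mathrm{ATV}(Z_k)=\frac1\mu\int|q(t)|\,P_K(t)\,dt .$$
Since $q$ is bounded, (9) makes this $O(K^{-1/2})$. In case (c), $q$ vanishes near zero, so it is exponentially small.

In the other cases, substitute $t=\eta z$ and use (9) and (10) with dominated convergence. In case (a), $|q(t)|\to g/2$ as $t\to0$, so the shortfall is asymptotic to
$$\frac{g\eta}{2\mu}\int\Phi(-|z|)\,dz=g\sqrt{\frac2{\pi K}} .$$
In case (b), $q(t)\sim t/\rho$ and $q(t)/t$ is bounded, so it is asymptotic to
$$\frac{\eta^2}{\mu\rho}\int|z|\,\Phi(-|z|)\,dz=\frac{2\mu}{\rho K}.$$
Together with §4.2, this proves Theorem 1. ∎

## Appendix C: Construction for Theorem 2

Use the drifting test with $Y=\mathbf 1\{M>0\}$, $\beta_n=n^2$ and $B=(k+1)^2$. Let $V_j$ be the result of applying generations $j+1,\dots,k$ to $Y$ under replacement, with $V_k=Y$. Unrolling the recursion expresses $Z_k$ as the convex combination
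$$Z_k=(1-\alpha)^kV_0+\sum_{j=1}^k\alpha(1-\alpha)^{k-j}V_j .$$

Let $S=\sum_{i=0}^k(2i+1)\xi_i$, with independent uniform signs $\xi_i$. By Proposition 2, the triangle inequality and Jensen's inequality,
$$1-\mathrm{ATV}(V_j)=\frac1B\,\mathbb E\Big|\beta_j\xi_j+\sum_{i=j}^k(2i+1)\xi_i\Big|\le\frac{\beta_j+\mathbb E|S|}{B}.$$

We have $\mathrm{Var}\,S\sim4k^3/3$. The central limit theorem and uniform integrability give $\mathbb E|S|/B\sim\sqrt{8/(3\pi k)}$. Therefore
$$1-\mathrm{ATV}(Z_k)\le(1+o(1))\Big(\sqrt{\frac{8}{3\pi k}}+\frac{\alpha k}{3}\Big).$$
Choose $k\sim(6/(\pi\alpha^2))^{1/3}$. The two terms are then asymptotic to two thirds and one third of $(6\alpha/\pi)^{1/3}$, which completes the proof of Theorem 2. ∎
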